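\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pcl}{P_{\mathrm{cl}}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}#1\end{center}#2\end{minipage}}\end{center}}

\begin{document}

\title{The on-line shortest path problem with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard algorithms for the on-line shortest path problem store one
number for each edge, and their regret is polynomial in the size of the
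graph. For a finite set of experts and an oblivious adversary such a table
is known to be unnecessary: polylogarithmic memory gives polynomial regret.
It is shown that this fails for paths. There are graphs with $|V|$ vertices
and paths of length $K$ on which every forecaster with $|V|^{1/3-\eps}$ bits
of memory has linear regret for $|V|^{\Omega(\ln K)}$ rounds, for all $K$
from a constant up to order $\sqrt{\ln|V|}$. This holds with full
information and unlimited computation, and against losses fixed in advance.
The order of the exponent is optimal: on every acyclic graph, regret
$|V|^{O(\ln K)}\sqrt{n\ln n}$ in $n$ rounds is achieved with
$(\ln(n|V|))^{O(\ln K)}$ bits. Polynomial regret is possible again when the
memory is nearly linear in the number of vertices. The algorithms are also
extended to the case in which only the total loss of the chosen path is
observed, and only in a limited number of rounds.
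\end{abstract}

\noindent{\bf Index Terms:} On-line learning, shortest path problem, space
complexity, lower bounds.

\section{Introduction}

In prediction with expert advice a forecaster repeatedly selects one of $N$
actions and pays a loss set by the environment. Its regret is the amount by
which its total loss after $n$ rounds exceeds that of the best single action.
Exponential weighting keeps the regret of order $\sqrt{n\ln N}$ for every
bounded loss sequence, at the price of maintaining $N$ weights; see
Cesa-Bianchi and Lugosi \cite{CL06}.

In the on-line shortest path problem the actions are the paths between two
vertices of a directed acyclic graph $(V,E)$, and losses add up along edges.
Although $N$ may be exponentially large, one weight per edge is enough, as
shown by Takimoto and Warmuth \cite{TW03} and Kalai and Vempala \cite{KV05}.
Gy\"orgy, Linder, Lugosi, and Ottucs\'ak \cite{GLLO07} proved that the same
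is true when only the edges of the chosen path are observed. Their Theorem~1
bounds the regret by $\sqrt n$ times a polynomial in $|E|$, and their
Theorem~2 bounds the space by $O(|E|)$ numbers. They also treated label
efficient and end-to-end feedback. The regret bounds have since been
sharpened, for instance by Audibert, Bubeck, and Lugosi \cite{ABL14} and by
Maiti \emph{et al.}\ \cite{MFJRF25}. In all of these methods the sender
keeps a table as large as the network, even if each route has only a few hops.

For unstructured experts the table can be discarded. Srinivas
\emph{et al.}\ \cite{SWXZ22} proved that $M$ bits of memory force regret of
order about $\sqrt{Nn/M}$. Following Peng and Zhang \cite{PZ23} (see also
Aamand \emph{et al.}\ \cite{ACNS23}), Peng and Rubinstein \cite{PR23}
attained this bound against oblivious adversaries, up to logarithmic factors.
In particular, polylogarithmic memory costs only a factor of about $\sqrt N$.
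Braverman \emph{et al.}\ \cite{BGWWZ26} obtained regret about $Nn^{2/3}$ with
polylogarithmic memory and bandit feedback. Structured classes of experts are
mentioned in \cite{PR23} as a direction for further work, but we know of no
treatment of paths.

These two lines of work suggest the following question. \emph{Can the
polynomial regret of \cite{GLLO07} be achieved by a sender that has room for
a moderate number of routes, but not for the network?} If paths have $K$
edges, the algorithm of \cite{PR23} applied to all paths has regret
$|V|^{O(K)}\sqrt n$ up to logarithms. On the other side, embedding
independent experts in the graph gives only polynomial lower bounds.

In this paper we show that the answer is no, and that the correct factor is
$|V|^{\Theta(\ln K)}$. Our main result is a lower bound of
$|V|^{\Omega(\ln K)}$ on the time needed to learn with $|V|^{1/3-\eps}$ bits,
for $K$ up to order $\sqrt{\ln|V|}$. It is proved for full information and an
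oblivious adversary, so it applies to every model considered in
\cite{GLLO07}. We match it with an algorithm that reduces the exponent $O(K)$
above to $O(\ln K)$, using memory that is polylogarithmic for each fixed $K$.

The quantity $|V|^{\Theta(\ln K)}$ is familiar as the running time of
Savitch's small-space algorithm for reachability \cite{Sav70}. For that
off-line problem, lower bounds of this form are known only in restricted
models, such as the jumping automata of Edmonds, Poon, and Achlioptas
\cite{EPA99} and the bounded-depth formulas of Rossman \cite{Ros18}. Our bound
holds for arbitrary forecasters. It depends on the losses changing over time,
and it says nothing about the off-line problem.

Section~\ref{sec:model} defines the model. The lower bound is proved in
Section~\ref{sec:lower}, and the algorithms are given in
Section~\ref{sec:upper}. Section~\ref{sec:partial} extends them to partial
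monitoring.

\section{Forecasters with bounded memory}
\label{sec:model}

Let $(V,E)$ be a directed acyclic graph without parallel edges in which every
vertex lies on a path from the source $u$ to the destination $v$. Write $\cP$
for the set of these paths, $K\ge2$ for their maximum length, and $\nu=|V|$.
Paths are identified with their sets of edges. In round $t=1,\ldots,n$ the
forecaster chooses $\bI_t\in\cP$, and edge $e$ has loss $\ell_{e,t}\in[0,1]$.
Put
\[
\ell_{\bi,t}=\sum_{e\in\bi}\ell_{e,t},\qquad
L_{\bi,n}=\sum_{t=1}^n\ell_{\bi,t},\qquad
\widehat L_n=\sum_{t=1}^n\ell_{\bI_t,t}.
\]
The regret is $\widehat L_n-\min_{\bi\in\cP}L_{\bi,n}$. With \emph{full
information} the feedback of round $t$ is $(\ell_{e,t})_{e\in E}$. In the
\emph{restricted bandit} setting of \cite{GLLO07} it is the single number
$\ell_{\bI_t,t}$.

An \emph{$M$-bit forecaster}, $M\ge1$, has a state $\sigma_t\in\{0,1\}^M$,
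with $\sigma_0$ fixed, and receives an independent random variable $\zeta_t$
in each round. The path $\bI_t$ is a function of $(t,\sigma_{t-1},\zeta_t)$,
and $\sigma_t$ is a function of these and of the feedback. The functions are
arbitrary and may depend on the graph and on $n$. Thus only the information
carried from one round to the next is charged.

The adversary is \emph{oblivious}: the losses are fixed before the game. This
strengthens the lower bound. For algorithms with very small memory it is
necessary, since against a non-oblivious adversary even $N$ experts require
about $\sqrt N$ bits for sublinear regret \cite{PR23}.

\section{A lower bound}
\label{sec:lower}

Let $\Gamma_{w,K}$ be the graph with layers $\{u\},V_1,\ldots,V_{K-1},\{v\}$,
where $|V_1|=\cdots=|V_{K-1}|=w$ and each vertex has an edge to every vertex
of the next layer. Then $w\le\nu\le Kw$. A set of edges is called
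\emph{$q$-random} if it contains each edge independently with probability
$q$. In the loss sequence below, a sparse set of edges is free of charge
throughout the game. It is hidden among denser sets of free edges with
shorter lifetimes.

\algbox{A HIERARCHICAL LOSS SEQUENCE}{
\textbf{Parameters:} $\eps\in(0,1/3)$, $A=\lceil2/\eps\rceil$,
$\rho=\lceil w^{\eps/10}\rceil$, and the largest integer $J$ with
$A^{J+1}\le K/2$. For $j=0,\ldots,J$ let
\[
k_j=A^{J+1-j},\qquad q_j=w^{-1+1/k_j}.
\]
\begin{itemize}
\item[(a)] The rounds $1,\ldots,\rho^J$ form the block of depth $0$. Each
block of depth $j<J$ is cut into $\rho$ consecutive blocks of depth $j+1$ and
equal length.
\item[(b)] The block of depth $0$ receives a $q_0$-random set. A block of
depth $j+1$ receives the union of its parent's set and two new independent
$q_{j+1}$-random sets.
\item[(c)] A block of depth $J$ is a single round. In this round the edges of
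its set have loss $0$, and all other edges have loss $1$.
\end{itemize}}

\begin{theorem}
\label{th:lower}
For every $\eps\in(0,1/3)$ there are positive constants $c,K_0,w_0$ with the
following property. Let $w\ge w_0$, $K_0\le K\le\sqrt{\ln w}$, and
$n\le w^{c\ln K}$. For every full information forecaster on $\Gamma_{w,K}$
with $M\le w^{1/3-\eps}$ bits, there is a fixed sequence of losses in
$\{0,1\}$ such that
\[
\min_{\bi\in\cP}L_{\bi,n}=0\qquad\text{and}\qquad\EXP\widehat L_n\ge n/2 .
\]
\end{theorem}

\begin{corollary}
\label{cor:poly}
Let $\eps\in(0,1/3)$ and $\alpha,C>0$. No family of forecasters with
$|V|^{1/3-\eps}(K\ln n)^C$ bits has expected regret at most
$|E|^Cn^{1-\alpha}$ for all graphs, horizons, and loss sequences.
\end{corollary}

\begin{proof}
Apply the theorem with $\eps/2$. Fix $K\ge K_0$ with $\alpha c\ln K>2C$ and
take $n=\lfloor w^{c\ln K}\rfloor$. For large $w$ the memory is below
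$w^{1/3-\eps/2}$, so the assumed bound gives $n^\alpha\le2(Kw^2)^C$. This is
false for large $w$.
\end{proof}

The idea behind the theorem is as follows. A connection between two given
vertices that is free during one block is very unlikely to be free throughout
the parent block. To find a connection that lasts, the forecaster has to grow
trees of tested edges until they meet. With little memory this takes more
than $\rho$ blocks, and by then the parent block has ended. Each of the $J$
depths therefore multiplies the learning time by $\rho$.

The state of a forecaster need not be a list of tested edges, so we need a
substitute for this list. We obtain one from an orthogonal expansion of the
square root of the likelihood. This is an adaptation to classical
memory-bounded algorithms of Zhandry's method of recording quantum queries
\cite{Zha19}; see Hamoudi and Magniez \cite{HM21} for product distributions.
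The comparison of Hellinger distance with information follows Bar-Yossef
\emph{et al.}\ \cite{BJKS04}. Losses that vary on many time scales were used
for another purpose by Dekel \emph{et al.}\ \cite{DDKP14}.

\paragraph{Constants.}
Take $K_0=2A^2$ and $c=\eps/(40\ln A)$. Then $J\ge1$ and
$K<A^{J+3}\le A^{4J}$, so $n\le\rho^J$. From now on $\eps$ is fixed,
$w\to\infty$, and all estimates are uniform in the other parameters. We write
$f\lesssim g$ for $f\le w^{o(1)}g$. Because $K\le\sqrt{\ln w}$, every factor
$K^{O(K)}$ is $\lesssim1$.

\paragraph{The history before a given round.}
Fix a round $t$, and let $G_0\subseteq\cdots\subseteq G_J$ be the sets of the
blocks containing $t$. The variables
$x_e=(\IND{e\in G_0},\ldots,\IND{e\in G_J})$, $e\in E$, are independent. Let
$x=(x_e)_{e\in E}$ and $p_j=\PROB[e\in G_j]$. Since
$q_{j+1}/q_j\ge w^{1/K}\to\infty$, we have $q_j\le p_j\le3q_j$ for large $w$.

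The rounds before $t$ are partitioned by the earlier siblings of the blocks
containing $t$. Call these siblings \emph{steps}, and number them
$s=1,\ldots,T$ in order of time. Note that $T\le J\rho\lesssim w^{\eps/10}$.
When discussing a step of depth $j+1$ we abbreviate $G=G_j$, $p=p_j$,
$q=q_{j+1}$, and $k=k_{j+1}$. For large $w$,
\begin{equation}
\label{eq:par}
(qw)^k=w,\qquad 1\le(pw)^k\lesssim w^{1/A},\qquad
2p\le q\le w^{-1+1/A}\le1/6 .
\end{equation}
The set of this step is $G\cup W\cup W'$, where $W$ and $W'$ are new
$q$-random sets. All other randomness inside the step is new as well. Hence
the state $\sigma$ at its end is drawn from a distribution that depends only
on the state at its beginning and on $G\cup W\cup W'$.

The \emph{record} after $s$ steps is the list of the pairs $(W,\sigma)$ of
these steps. The sets $W'$ are not recorded. Define a unit vector indexed by
the possible records $z$ by
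\[
\psi_s(x)=\Big(\sqrt{\PROB[\text{the record after $s$ steps is }z\mid x]}
\Big)_z,\qquad\psi_0=1 .
\]
Consider step $s$ and a record $z$ of the earlier steps, which determines the
state at the beginning of the step. Let $\phi_z(H)$ be the vector of square
roots of the probabilities of the values of $\sigma$ when $G\cup W=H$. Put
\[
\Phi_z(G)=\Big(\sqrt{\PROB[W]}\;\phi_z(G\cup W)_\sigma\Big)_{W,\sigma},
\qquad
(U\chi)_{z,W,\sigma}(x)=\chi_z(x)\,\Phi_z(G)_{W,\sigma}.
\]
Both $\phi_z$ and $\Phi_z$ are defined on all subsets of $E$, and their
values are unit vectors. We write $|\cdot|$ for the Euclidean norm and
$\|\chi\|^2=\EXP|\chi(x)|^2$. Then $U$ is a linear isometry for $\|\cdot\|$,
and $\psi_s=U\psi_{s-1}$.

\paragraph{The orthogonal expansion.}
We use the Hoeffding, or Efron--Stein, decomposition
\cite[Chapter~8]{OD14}. Let $\EXP_e$ be the operator that averages over
$x_e$, and let $D_e=\mathrm{Id}-\EXP_e$. For $Q\subseteq E$ let $\EXP_Q$ and
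$D_Q$ be the products of these operators over $e\in Q$. The operators
$P_S=D_S\EXP_{E\setminus S}$, $S\subseteq E$, are mutually orthogonal
projections that sum to the identity, and
\[
D_Q=\sum_{S\supseteq Q}P_S,\qquad\EXP_Q=\sum_{S\cap Q=\emptyset}P_S .
\]
The numbers $\|P_S\psi_s\|^2$ form a probability distribution on sets $S$.
This random set will serve as the list of tested edges.

For a function $f$ on subsets of $E$ let
$\Delta_Qf(H)=\sum_{Y\subseteq Q}(-1)^{|Q\setminus Y|}f(H\cup Y)$, which is
zero if $H$ meets $Q$. Applying $D_e$ one edge at a time gives
$D_Qf(G)=\Delta_Qf(G\setminus Q)\prod_{e\in Q}(\IND{e\in G}-p)$. Therefore
\begin{equation}
\label{eq:diff}
\EXP_Q|D_Qf(G)|^2=\big(p(1-p)\big)^{|Q|}\,|\Delta_Qf(G\setminus Q)|^2
=p^{|Q|}\,\EXP_Q|\Delta_Qf(G)|^2 .
\end{equation}
If the values of $f$ are unit vectors, then $|\Delta_Qf|^2\le4^{|Q|}$.

Finally, let $\cQ(a)$ be the set of simple paths with $k$ edges that start at
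the vertex $a$, with the directions of the edges ignored.

The proof of the theorem uses four lemmas. The first describes how a single
step depends on $G$. The point of its second inequality is that $M$ appears
to the first power only, although $Q$ has $k$ edges.

\begin{lemma}
\label{le:step}
For every step, every $z$, every fixed $H\subseteq E$, and every vertex $a$,
\[
\sum_{e\in E}|\Delta_e\Phi_z(H)|^2\le\frac Mq
\qquad\text{and}\qquad
p^k\sum_{Q\in\cQ(a)}|\Delta_Q\Phi_z(H)|^2\lesssim Mw^{-1+2/A}.
\]
\end{lemma}

\begin{proof}
We omit $z$. Fix a set $H'$ and run the step on $H'\cup W'$. Let $\pi$ be the
law of the final state $\sigma$, and let $\pi_e$ be its law given $e\in W'$.
Then $\phi(H')=\sqrt\pi$ and $\phi(H'\cup\{e\})=\sqrt{\pi_e}$, so
\[
q\,|\Delta_e\phi(H')|^2\le q\,\mathrm{KL}(\pi_e\|\pi)
\le I(\IND{e\in W'};\sigma).
\]
The indicators are independent, so these mutual informations sum to at most
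$I(W';\sigma)\le M\ln2$. Since
$|\Delta_Q\Phi(H)|^2=\EXP|\Delta_Q\phi(H\cup W)|^2$ for every $Q$, the first
inequality follows.

For the second, apply the orthogonal expansion to $f(W)=\phi(H\cup W)$, with
the indicators of $W$ as the independent variables. Let $Z$ be a random set
with $\PROB[Z=S]=\|P_Sf\|^2$. By (\ref{eq:diff}) with $W,q$ in place of
$G,p$, for every $Q\subseteq E$,
\begin{equation}
\label{eq:spread}
\PROB[Q\subseteq Z]=\|D_Qf\|^2=q^{|Q|}|\Delta_Q\Phi(H)|^2\le(4q)^{|Q|}.
\end{equation}
In particular $\EXP|Z|\le M$. Let $X_y$ be the number of paths in $\cQ(a)$
that end at $y$ and are contained in $Z$. The quantity to be bounded equals
$(p/q)^k\sum_y\EXP X_y$.

By (\ref{eq:spread}), $\EXP X_y^A$ is at most the sum of
$(4q)^{|Q_1\cup\cdots\cup Q_A|}$ over all $A$-tuples of paths in $\cQ(a)$
ending at $y$. Choose these paths one after another. Call a vertex old if it
is $a$ or $y$ or lies on an earlier path; there are at most $Ak$ old
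vertices. For each inner vertex of the next path, specify either which old
vertex it is or that it is new. There are at most $(Ak+1)^k$ specifications.
One with no new vertex contributes a factor at most $1$. One with $l\ge1$ new
vertices is realized by at most $\nu^l$ paths, and each of them has at least
$l+1$ edges that meet a new vertex. As $l+1\le k$, it contributes a factor at
most
\[
\nu^l(4q)^{l+1}\le(4K)^k(qw)^{l+1}/w\le(4K)^k .
\]
Thus $\EXP X_y^A\le\kappa^A$, where $\kappa=(4K(Ak+1))^k\lesssim1$.

Put $\theta=\kappa\nu^{1/A}$. We have
$X_y\le\theta\IND{X_y\ge1}+X_y^A/\theta^{A-1}$, and at most $2|Z|$ vertices
$y$ have $X_y\ge1$. Hence
\[
\sum_y\EXP X_y\le2\theta M+\theta\lesssim Mw^{1/A}.
\]
By (\ref{eq:par}), $(p/q)^k\lesssim w^{-1+1/A}$, which completes the proof.
\end{proof}

The next lemma shows that the list of tested edges stays short.

\begin{lemma}
\label{le:size}
For $0\le s\le T$ we have $\sum_S|S|\,\|P_S\psi_s\|^2\le s^2M$.
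\end{lemma}

\begin{proof}
Let $x^e$ be $x$ with $x_e$ replaced by the zero vector, and put
$\beta_s^2=\sum_e\EXP|\psi_s(x)-\psi_s(x^e)|^2$. Since $\psi_s(x^e)$ does not
depend on $x_e$,
\[
\sum_S|S|\,\|P_S\psi_s\|^2=\sum_e\|D_e\psi_s\|^2\le\beta_s^2 .
\]
Write $\psi=\psi_{s-1}$. The part of $\psi_s(x)-\psi_s(x^e)$ belonging to $z$
is
\[
\big(\psi_z(x)-\psi_z(x^e)\big)\Phi_z(G)
+\IND{e\in G}\,\psi_z(x^e)\,\Delta_e\Phi_z(G\setminus\{e\}).
\]
Summed over $e$ and $z$, the mean squares of the first terms give
$\beta_{s-1}^2$. For the second terms, note that $x^e$ is independent of
$x_e$ and is distributed as $x$ conditioned on $x_e=0$, an event of
probability at least $1/2$. Their mean squares therefore sum to at most
\[
2p\,\EXP\sum_z\psi_z(x)^2\sum_e|\Delta_e\Phi_z(G)|^2\le2pM/q\le M
\]
by Lemma~\ref{le:step}. The triangle inequality gives
$\beta_s\le\beta_{s-1}+\sqrt M$, and $\beta_0=0$.
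\end{proof}

The operator $D_QU\EXP_Q$ describes the case in which no edge of $Q$ is on
the list before a step and all of them are on it afterwards.

\begin{lemma}
\label{le:add}
For every step, every $\chi$, every $Q\subseteq E$, and every vertex $a$,
\begin{align}
\|D_QU\EXP_Q\chi\|^2&\le(4p)^{|Q|}\|\chi\|^2,\label{eq:short}\\
\sum_{Q\in\cQ(a)}\|D_QU\EXP_Q\chi\|^2&\lesssim Mw^{-1+2/A}\|\chi\|^2.
\label{eq:long}
\end{align}
\end{lemma}

\begin{proof}
Both sides are sums over $z$, so we may fix $z$ and take $\chi$ to be real
valued. The function $\EXP_Q\chi$ does not depend on $(x_e)_{e\in Q}$, so
multiplication by it commutes with $D_Q$. By (\ref{eq:diff}),
\[
\|D_QU\EXP_Q\chi\|^2\le
p^{|Q|}\,\EXP\big[(\EXP_Q\chi)^2\,|\Delta_Q\Phi(G\setminus Q)|^2\big].
\]
This implies (\ref{eq:short}). If $|Q|=k$, split $\chi$ according to whether
$G$ meets $Q$. The Cauchy--Schwarz inequality gives
\[
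(\EXP_Q\chi)^2\le2\,\EXP_Q\big[\chi^2\IND{G\cap Q=\emptyset}\big]
+2kp\,\EXP_Q[\chi^2].
\]
The factor $|\Delta_Q\Phi(G\setminus Q)|^2$ can be moved inside $\EXP_Q$, and
$G\setminus Q=G$ when $G\cap Q=\emptyset$. Since $|\cQ(a)|\le\nu^k$, the left
side of (\ref{eq:long}) is at most
\[
2\,\EXP\Big[\chi^2\,p^k\sum_{Q\in\cQ(a)}|\Delta_Q\Phi(G)|^2\Big]
+2kp(4p\nu)^k\|\chi\|^2 .
\]
Apply Lemma~\ref{le:step} to the first term, for each value of $G$. In the
second, $kp(4p\nu)^k\lesssim w^{-1+2/A}$ by (\ref{eq:par}).
\end{proof}

Call $S\subseteq E$ \emph{closed} if the component of $u$ in the undirected
graph $(V,S)$ contains $v$ or a cycle, and \emph{open} otherwise. Let $\Pcl$
be the sum of $P_S$ over all closed $S$. The last lemma says that one step
rarely closes a short open list.

\begin{lemma}
\label{le:close}
Let $\Lambda\ge M$. Suppose that $\|\xi\|\le1$, and that $P_S\xi=0$ unless
$S$ is open and $|S|\le\Lambda$. Then for every step,
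\[
\|\Pcl U\xi\|^2\lesssim\Lambda^3w^{-1+2/A}.
\]
\end{lemma}

\begin{proof}
Directions of edges are ignored in this proof. Every closed set contains a
\emph{witness}: a walk $u=y_0,y_1,\ldots,y_r$ with distinct edges such that
$y_0,\ldots,y_{r-1}$ are distinct and $y_r\in\{v,y_0,\ldots,y_{r-1}\}$.
Select one witness for each closed set. Let $P_\omega$ be the sum of $P_S$
over the sets whose selected witness is $\omega$. These projections are
mutually orthogonal and sum to $\Pcl$.

Fix $\omega$, and let $S$ be open with $|S|\le\Lambda$. Then
$\omega\not\subseteq S$. Let $R$ be the longest initial part of $\omega$
contained in $S$. It is a simple path, possibly empty, from $u$ to a vertex
$a$. Read the following edges of $\omega$ in order, at most $k$ of them, and
stop if one belongs to $S$. Let $Q$ be the set of edges read that are not in
$S$; it is nonempty. Exactly one of three cases occurs.
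\begin{itemize}
\item[(i)] An edge $f\in S$ was read. Put $F=\{f\}$.
\item[(ii)] No edge of $S$ was read, and the end of $\omega$ was reached. Put
$F=\emptyset$.
\item[(iii)] No edge of $S$ was read, and the end of $\omega$ was not
reached. Then $Q\in\cQ(a)$. Put $F=\emptyset$.
\end{itemize}
For the given $\omega$, at most $k(\Lambda+1)$ triples $(R,Q,F)$ arise in
this way. A set $S$ produces a particular one of them if and only if
$R\cup F\subseteq S$ and $Q\cap S=\emptyset$. Therefore $\xi$ is the sum of
$\EXP_QD_{R\cup F}\xi$ over the triples of $\omega$. Also
$P_\omega=P_\omega D_Q$, because $Q\subseteq\omega$. Using the
Cauchy--Schwarz inequality, and then the orthogonality of the $P_\omega$, we
get
\begin{align}
\|\Pcl U\xi\|^2
&\le k(\Lambda+1)\sum_\omega\ \sum_{(R,Q,F)\text{ of }\omega}
\|P_\omega D_QU\EXP_QD_{R\cup F}\xi\|^2\notag\\
&\le k(\Lambda+1)\sum_{(R,Q,F)}\|D_QU\EXP_QD_{R\cup F}\xi\|^2 .
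\label{eq:triples}
\end{align}
In the last sum, every triple that arises from some witness is counted once.

We first sum over $Q$. By (\ref{eq:par}),
\[
\sum_{l=1}^k\nu^{l-1}(4p)^l\le k(4K)^k(pw)^k/w\lesssim w^{-1+1/A}.
\]
In case (i), $Q$ leads from $a$ to an endpoint of $f$, so there are at most
$2\nu^{l-1}$ choices with $l$ edges. By (\ref{eq:short}), the sum for fixed
$R$ and $f$ is $\lesssim w^{-1+1/A}\|D_{R\cup\{f\}}\xi\|^2$. In case (ii),
$Q$ ends at $v$ or at an earlier vertex of the walk, so there are at most
$(\Lambda+k+1)\nu^{l-1}$ choices with $l$ edges. The sum for fixed $R$ is
$\lesssim\Lambda w^{-1+1/A}\|D_R\xi\|^2$. In case (iii), the sum for fixed
$R$ is $\lesssim Mw^{-1+2/A}\|D_R\xi\|^2$ by (\ref{eq:long}).

In an open set $S$ the component of $u$ is a tree, so $S$ contains at most
$|S|+1$ simple paths starting at $u$. Hence
\[
\sum_R\|D_R\xi\|^2\le\Lambda+1,\qquad
\sum_{R,f}\|D_{R\cup\{f\}}\xi\|^2\le\Lambda(\Lambda+1).
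\]
The sum in (\ref{eq:triples}) is thus $\lesssim\Lambda^2w^{-1+2/A}$, and the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\Lambda=w^{1/3-\eps/2}$. Split $\psi_{s-1}$ into its projections on the
closed sets, on the open sets with more than $\Lambda$ edges, and on the
other open sets. By Lemma~\ref{le:size} and Markov's inequality, the second
part has norm at most $T\sqrt{M/\Lambda}\le Tw^{-\eps/4}$.
Lemma~\ref{le:close} applies to the third part, and
$\Lambda^3w^{-1+2/A}\le w^{-\eps/2}$. Since $U$ is an isometry,
\[
\|\Pcl\psi_s\|\le\|\Pcl\psi_{s-1}\|+Tw^{-\eps/4}+w^{-\eps/4+o(1)}.
\]
The empty set is open, so $\Pcl\psi_0=0$. Summing over the steps gives
\begin{equation}
\label{eq:closed}
\|\Pcl\psi_T\|\lesssim T^2w^{-\eps/4}\lesssim w^{-\eps/20}.
\end{equation}

Next we bound the probability that $\bI_t$ has loss zero. Let
$\pi(\bi\mid z)$ be the probability of choosing $\bi$ in round $t$ from the
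last state of the record $z$. Then
$\PROB[\ell_{\bI_t,t}=0]=\mathcal N(\psi_T)^2$, where
\[
\mathcal N(\chi)^2=\sum_{z}\sum_{\bi\in\cP}\pi(\bi\mid z)\,
\EXP\big[\IND{\bi\subseteq G_J}\chi_z(x)^2\big].
\]
This is a seminorm with $\mathcal N(\chi)\le\|\chi\|$. Let
$\xi=\psi_T-\Pcl\psi_T$. Every set containing a path
$\bi=\{e_1,\ldots,e_K\}\in\cP$ is closed, so $D_{\bi}\xi_z=0$ and
\[
\xi_z=\sum_{l=1}^K\EXP_{e_l}D_{\{e_1,\ldots,e_{l-1}\}}\xi_z .
\]
The terms are orthogonal, and the $l$th does not depend on $x_{e_l}$. Using
$\IND{\bi\subseteq G_J}\le\IND{e_l\in G_J}$ for the $l$th term, we obtain
$\EXP[\IND{\bi\subseteq G_J}\xi_z^2]\le Kp_J\|\xi_z\|^2$. With
(\ref{eq:closed}) this yields, uniformly in $t$,
\begin{equation}
\label{eq:fail}
\PROB[\ell_{\bI_t,t}=0]\le\big(\|\Pcl\psi_T\|+\sqrt{Kp_J}\big)^2=o(1).
\end{equation}

It remains to show that $G_0$ contains a path of $\cP$ with probability
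$1-o(1)$. Let $X$ be the number of such paths and put $d=q_0w\ge w^{2/K}$.
Then $\EXP X^2/(\EXP X)^2$ is the mean of $q_0^{-|\bi\cap\bi'|}$ over two
independent uniform paths. The probability that they agree in exactly a given
set of $l$ inner layers is at most $w^{-l}$. In that case they share at most
$l$ edges, unless $l=K-1$, when they share $K$. Consequently
\[
\frac{\EXP X^2}{(\EXP X)^2}\le(1+1/d)^{K-1}+w/d^K=1+o(1),
\]
and $\PROB[X>0]=1-o(1)$ by Chebyshev's inequality.

If $X>0$, some path has loss zero in every round. Path losses are integers,
so (\ref{eq:fail}) gives $\EXP[\widehat L_n\IND{X>0}]\ge n/2$ for large $w$.
The losses are independent of the forecaster's randomization. Hence some
realization of them with $X>0$ has the required properties.
\end{proof}

\section{A small-memory algorithm for shortest paths}
\label{sec:upper}

In this section we assume full information. For use in
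Section~\ref{sec:partial}, edge losses are allowed to lie in $[-1,1]$. We
round them down to multiples of $1/n$, which changes the regret by at most
$2K$, and we set them to zero after round $n$.

As in Savitch's algorithm, a path from $a$ to $b$ is built by guessing a
midpoint $y$ and solving two problems of half the length. The forecaster
cannot keep learning for all midpoints. It therefore maintains a small pool
of them, and starts two new learners whenever a midpoint enters the pool.

The pool is managed by a variant of the method of Peng and Rubinstein
\cite{PR23}, which builds on \cite{PZ23}. From \cite{PR23} we take the
comparison with the best member of each epoch, the doubling argument, the use
of members that do not influence the others, and the recursion over epoch
lengths. We replace their merging procedure by a system of ranks, analyzed
with the sampling argument of Clarkson \cite{Cla95} in the form given by
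G\"artner and Welzl \cite{GW01}. In our setting the cost of a member also
depends on when it entered the pool.

Time is divided into $r$ epochs, where $r$ is the power of two with
$4\nu^2\le r<8\nu^2$; note that $r\ge64$. A \emph{candidate} is a pair
$c=(s,y)$, where $s=s(c)\in\{1,\ldots,r\}$ is its epoch of birth and $y$
belongs to a set $Y$ of at most $\nu$ labels. It has a cost
$\lambda_c(\tau)\in\{0,1,\ldots,H\}$ in every epoch $\tau\ge s$, where
$H=2Kn^2$.

\algbox{THE POOL}{
\textbf{Parameters:} an integer $g\ge1$; ranks $i=0,\ldots,I$, where
$I=\log_2r$; and $\theta_i=2^i/(r\nu)$. The pool is initially empty. For each
epoch $\tau=1,\ldots,r$:
\begin{itemize}
\item[(a)] For every $y\in Y$ and every rank $i$, toss $g$ coins with success
probability $\theta_i$. If any succeeds, insert $(\tau,y)$ as a member of
rank $i$ with counter $0$. A candidate may be inserted with several ranks.
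\item[(b)] At the end of the epoch, let $\mu_i(\tau)$ be the minimum of $H$
and the costs of all members of rank less than $i$. Add
$\lambda_c(\tau)-\mu_i(\tau)$ to the counter of each member $c$ of rank $i$.
\item[(c)] Remove all members whose counter is nonnegative.
\end{itemize}}

Let $\cP_h(a,b)$ be the set of paths from $a$ to $b$ with at most $2^h$
edges; for $a=b$ it consists of the empty path. When this set is nonempty,
the learner $\cA_{h,j}(a,b)$ recommends one of its elements in each of at
most $r^j$ consecutive rounds.

\algbox{THE LEARNER $\cA_{h,j}(a,b)$}{
If $h=0$ or $j=0$, always recommend a fixed element of $\cP_h(a,b)$.
Otherwise:
\begin{itemize}
\item[(a)] Run the pool with epochs of $B=r^{j-1}$ rounds. The labels are the
vertices $y$ for which $\cP_{h-1}(a,y)$ and $\cP_{h-1}(y,b)$ are nonempty.
\item[(b)] The candidate $(s,y)$ consists of new copies of
$\cA_{h-1,j}(a,y)$ and $\cA_{h-1,j}(y,b)$, started at the beginning of epoch
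$s$. It recommends the concatenation of their paths. Its cost in an epoch is
$n(KB+\text{its loss in the epoch})$.
\item[(c)] In every epoch also run a new copy of $\cA_{h,j-1}(a,b)$, called
the \emph{reserve}.
\item[(d)] In every round follow the reserve or a member of the pool, chosen
at random by exponential weighting. The weights are reset in every epoch.
\end{itemize}}

The forecaster follows $\cA_{h,J}(u,v)$ with $h=\lceil\log_2K\rceil$ and
$J=\lceil\log_rn\rceil$. All epochs have length $B\le n$, so the costs lie in
$\{0,\ldots,H\}$ as required. Part (a) of the next theorem describes its
performance. Part (b), included for comparison with
Corollary~\ref{cor:poly}, concerns a simpler forecaster that places one
small-memory experts algorithm at each vertex.

\begin{theorem}
\label{th:upper}
There is a universal constant $C$ such that, for every graph, $n\ge2$, and
$\delta\in(0,1)$, there are full information forecasters with the following
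properties. The regret bounds hold with probability at least $1-\delta$ for
every fixed sequence of edge losses in $[-1,1]$.
\begin{itemize}
\item[(a)] The first uses at most $(\ln(n|V|/\delta))^{C\ln K}$ bits, and
\[
\widehat L_n-\min_{\bi\in\cP}L_{\bi,n}\le|V|^{C\ln K}\sqrt{n\ln(n/\delta)} .
\]
\item[(b)] The second uses at most $|V|(\ln(n|V|/\delta))^{C}$ bits, and
\[
\widehat L_n-\min_{\bi\in\cP}L_{\bi,n}\le CK^2|V|^2\sqrt{n\ln(n|V|/\delta)} .
\]
\end{itemize}
\end{theorem}

The proof rests on the following lemma. Put $d=1+\log_2(rH)$, and let
$\mu(\tau)$ be the minimum of $H$ and the costs of all members in epoch
$\tau$.

\begin{lemma}
\label{le:pool}
Let the costs of all candidates be fixed. With probability at least
$1-r(2I+2+\nu)2^{-g}$, both of the following hold.
\begin{itemize}
\item[(i)] The pool never has more than $m_0=30gd(I+1)$ members.
\item[(ii)] For all $y\in Y$ and $t\le r$, the epochs $1,\ldots,t$ can be
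partitioned into fewer than $\nu$ exceptional epochs and intervals $[s,s']$
satisfying
\begin{equation}
\label{eq:cover}
\sum_{\tau=s}^{s'}\mu(\tau)\le\sum_{\tau=s}^{s'}\lambda_{(s,y)}(\tau).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ and consider the candidates born by epoch $t$. Let $C_i$ be the set
of those that would still be present after the removals of epoch $t$ if they
were inserted with rank $i$. A member influences only members of larger rank,
so $C_i$ is determined by the coins of the ranks below $i$. Also
$C_{i+1}\subseteq C_i$, because $\mu_{i+1}\le\mu_i$.

(i) For a set $X$ of these candidates, let $\mu_X(\tau)$ be the minimum of
$H$ and the costs in epoch $\tau$ of the elements of $X$ born by then. Say
that $c$ \emph{beats} $X$ if
$\sum_{\tau=s(c)}^t(\lambda_c(\tau)-\mu_X(\tau))<0$.

We claim that at most $d$ elements $c\in X$ beat $X\setminus\{c\}$. Put
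$\gamma_c=\sum_{\tau=s(c)}^t(\mu_{X\setminus\{c\}}(\tau)-\mu_X(\tau))$, an
integer between $0$ and $rH$. In each epoch at most one $c'$ has
$\mu_{X\setminus\{c'\}}(\tau)>\mu_X(\tau)$, and every other element of $X$
born by then costs at least $\mu_{X\setminus\{c'\}}(\tau)$. So if $c$ beats
$X\setminus\{c\}$, then
\[
\gamma_c>\sum_{\tau=s(c)}^t\big(\lambda_c(\tau)-\mu_X(\tau)\big)
\ge\sum_{c'\in X\setminus\{c\}:\ s(c')\ge s(c)}\gamma_{c'} .
\]
If such elements are listed from the youngest to the oldest, the $l$th has
$\gamma_c\ge2^{l-1}$. This proves the claim.

Condition on the ranks below $i$, where $i<I$. Let $X$ consist of the
elements of $C_i$ whose first coin of rank $i$ succeeds. They stay in the
pool through epoch $t$, so $\mu_{i+1}(\tau)\le\mu_X(\tau)$ for $\tau\le t$,
and every element of $C_{i+1}$ beats $X$. No element of $X$ beats $X$, and
therefore
\[
\sum_{c\in C_i}\PROB[c\text{ beats }X]
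=\frac{1-\theta_i}{\theta_i}\sum_{c\in C_i}
\PROB[c\in X,\ c\text{ beats }X\setminus\{c\}]\le\frac d{\theta_i}.
\]
With probability at least $1/2$, then, at most $2d/\theta_i$ elements of
$C_i$ beat $X$. The same argument applies independently to each of the $g$
coins. Hence $|C_{i+1}|\le4d/\theta_{i+1}$ with probability at least
$1-2^{-g}$. For rank $0$ we always have $|C_0|\le r\nu=1/\theta_0$.

Now let $i$ be any rank, condition on the ranks below it, and suppose that
$|C_i|\le4d/\theta_i$. The number of members of rank $i$ in epoch $t+1$ is a
sum of independent indicators with mean at most
$g\theta_i(|C_i|+\nu)\le5gd$. By the Chernoff bound it exceeds $30gd$ with
probability at most $2^{-30gd}\le2^{-g}$. Take a union bound over $i$ and
$0\le t<r$.

(ii) Fix $y$ as well, and condition on the ranks below $I$. We move through
the epochs $1,\ldots,t$, starting at $s=1$. If $(s,y)\notin C_I$, let
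$s'\le t$ be the epoch in which it would be removed as a member of rank $I$.
Since $\mu\le\mu_I$, the interval $[s,s']$ satisfies (\ref{eq:cover}), and we
move to $s'+1$. If $(s,y)\in C_I$, we mark $s$ and move to $s+1$.

The marked epochs do not depend on the coins of rank $I$. Stop at the first
marked $s$, if any, for which $(s,y)$ is actually inserted with rank $I$.
This member stays through epoch $t$, so $[s,t]$ satisfies (\ref{eq:cover}).
Declare the marked epochs passed before stopping to be exceptional. There are
$\nu$ or more of them with probability at most
$(1-1/\nu)^{g\nu}\le2^{-g}$. Take a union bound over $y$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) For the analysis, imagine that all candidates of all learners are run,
with independent randomization, whether or not they are in a pool. This does
not change the chosen paths. The copies form a tree of depth at most $h+J$ in
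which each node has at most $3r\nu$ children. The logarithm of their number
is $O(\ln K\ln\nu+\ln n)$. The recommendations of a copy depend only on the
losses and on the randomization in its subtree. Thus, given the randomization
of its descendants, the costs of its candidates are fixed and
Lemma~\ref{le:pool} applies.

We also use the standard bound for exponential weighting
\cite[Theorem~2.2 and Section~4.2]{CL06}, together with the maximal form of
the Hoeffding--Azuma inequality. For at most $e^g$ experts with losses in
$[-K,K]$ and learning rate $\sqrt{2g/B}/K$, it states that with probability
at least $1-e^{-g}$ the regret on every initial part of $B$ rounds is at most
$3K\sqrt{gB}$.

Choose $g=O(\ln K\ln\nu+\ln(n/\delta))$ large enough that
$r\nu(I+1)+1\le e^g$ and that, with probability at least $1-\delta$, this
bound and the conclusions of Lemma~\ref{le:pool} hold for all copies and all
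epochs. We work on this event.

Let $R_{h,j}\ge0$ be the least upper bound on the regret of all copies of the
learners $\cA_{h,j}(a,b)$, on all initial parts of their runs, against all
paths in $\cP_h(a,b)$. Then $R_{0,j}=0$ and $R_{h,0}\le2K$. For $h,j\ge1$,
split the competing path at a vertex $y$ into two parts with at most
$2^{h-1}$ edges each. Apply Lemma~\ref{le:pool}(ii) to $y$ and the completed
epochs.

On each of the at most $r$ intervals $[s,s']$, the candidate $(s,y)$ has
regret at most $2R_{h-1,j}$. By (\ref{eq:cover}), so does the strategy that
follows the best available expert of each epoch; here we use that the reserve
costs at most $H$. At most $\nu$ epochs are exceptional or incomplete, and in
each of them the reserve has regret at most $R_{h,j-1}$. Adding the regret of
exponential weighting, we obtain
\begin{equation}
\label{eq:rec}
R_{h,j}\le2rR_{h-1,j}+\nu R_{h,j-1}+3rK\sqrt{gr^{j-1}} .
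\end{equation}
It follows by induction that $R_{h,j}\le(5r)^hK\sqrt{gr^j}$. Indeed, as
$\sqrt r\ge2\nu$ and $r\ge64$, the three terms are at most $2/5$, $1/2$, and
$1/10$ of this value. Since $r^J\le rn$, the regret bound follows.

The forecaster actually runs only the reserves and the members of pools. If
some pool is about to exceed $m_0$ members, it switches to a fixed path for
the rest of the game; this does not happen on the event above. A learner and
its nested reserves make up at most $J+1$ copies, each with at most $2m_0$
running children whose first index is smaller by one. So at most
$(3m_0(J+1))^h$ copies run at any time. Each stores $O(m_0)$ integers of
$O(\ln(n\nu))$ bits: vertices, starting times, ranks, counters, and losses in
the current epoch. Both $m_0$ and $J$ are polynomial in $\ln(n\nu/\delta)$,
which gives the memory bound.

(b) Every vertex $a$ recommends a path from $a$ to $v$ in each round, and $v$
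recommends the empty path. A vertex $a\ne v$ runs the same learner with $j=J$
and with a different kind of candidate. The labels are the successors $y$ of
$a$, and the candidate $(s,y)$ recommends the edge $(a,y)$ followed by the
current recommendation of $y$. No copies other than the reserves are started,
and for $j=0$ a fixed successor is used.

The recommendations of the successors do not depend on the randomization at
$a$. The analysis above therefore applies, now with
$g=O(\ln(n\nu/\delta))$, to the regret $R_j$ against always using one
successor. The first term of (\ref{eq:rec}) is absent, and induction gives
$R_j\le6K\sqrt{gr^{j+1}}$. Thus, for each edge $(a,y)$, the cumulative loss
of $a$ exceeds that of the edge plus that of $y$ by at most $6Kr\sqrt{gn}$.
Sum this along the best path. Each vertex keeps at most $J$ pools, truncated
as before, which gives the memory bound.
\end{proof}

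\section{The label efficient restricted bandit setting}
\label{sec:partial}

We now combine the two most severe restrictions on feedback studied in
\cite{GLLO07}. The forecaster sees only the total loss of its path, and only
in $m$ rounds of its choice. Following Awerbuch and Kleinberg \cite{AK04}, we
simulate one round of full information by a period that contains a probe at a
random time.

\begin{theorem}
\label{th:partial}
There is a universal constant $C$ such that, for every graph and
$2\le m\le n$, there is a forecaster with at most $(\ln(n|V|))^{C\ln K}$ bits
whose only feedback is $\ell_{\bI_t,t}$ in at most $m$ rounds, and which
satisfies
\[
\EXP\widehat L_n-\min_{\bi\in\cP}L_{\bi,n}
\le Km+|V|^{C\ln K}\,n\sqrt{\frac{\ln m}m}
\]
for every fixed loss sequence. With $|V|(\ln(n|V|))^C$ bits, the factor
$|V|^{C\ln K}$ can be replaced by $|V|^C$.
\end{theorem}

\begin{proof}
For each vertex $y$ fix a path $\alpha(y)$ from $u$ to $y$ and a path
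$\beta(y)$ from $y$ to $v$. For $e=(y,y')$ define the paths
$\bi_e^+=\alpha(y)\,e\,\beta(y')$ and $\bi_e^-=\alpha(y)\,\beta(y)$. Their
losses differ by $\ell_{e,t}+\ell_{\beta(y'),t}-\ell_{\beta(y),t}$. Hence,
for every $\bi\in\cP$,
\begin{equation}
\label{eq:tele}
\sum_{e\in\bi}\big(\ell_{\bi_e^+,t}-\ell_{\bi_e^-,t}\big)
=\ell_{\bi,t}-\ell_{\beta(u),t}.
\end{equation}

Divide time into $m$ periods of $b=\lceil n/m\rceil$ rounds, adding rounds
with zero losses if necessary. Run a forecaster of Theorem~\ref{th:upper}
with horizon $m$ and $\delta=1/m$, one round per period. In each period draw
a round $t$, an edge $e$, and a sign, uniformly and independently. In round
$t$ choose $\bi_e^\pm$ and observe its loss. In all other rounds choose the
path recommended for the period. Then give the inner forecaster the loss
vector that equals $\pm\ell_{\bi_e^\pm,t}/K$ on $e$ and zero elsewhere.

These vectors are independent of the inner randomization, so
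Theorem~\ref{th:upper} applies conditionally on them. By (\ref{eq:tele}), the
expected loss that the vector of a period assigns to a path $\bi$ is
$(2K|E|b)^{-1}\sum_t(\ell_{\bi,t}-\ell_{\beta(u),t})$, where $t$ ranges over
the period. The recommendation for a period is independent of the draw made
in it. Therefore the expected regret is at most $Km$, for the probes, plus
$2K|E|b$ times the expected regret of the inner forecaster. The latter
exceeds the bound of Theorem~\ref{th:upper} by at most $2K$.

During a period we store in addition the draw, the observed loss rounded as
in Section~\ref{sec:upper}, and the current choices of the running copies.
This only affects the constant $C$.
\end{proof}

The choice $m=\lceil n^{2/3}\rceil$ gives expected regret
$|V|^{O(\ln K)}n^{2/3}\sqrt{\ln n}$.

\section{Conclusions}

We have shown that polynomial regret in the on-line shortest path problem
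requires memory polynomial in the size of the graph, in contrast with the
case of unstructured experts. The cost of having less memory is determined up
to a constant in the exponent. Consider $\Gamma_{w,K}$ with
$K_0\le K\le\sqrt{\ln w}$, and any number of bits between
$\exp(C(\ln\ln w)^2)$ and $w^{1/3-\eps}$, where $C$ is a large constant. By
Theorems~\ref{th:lower} and~\ref{th:partial}, the first horizon $n$ at which
expected regret below $n/2$ can be guaranteed is
\[
w^{\Theta(\ln K)},
\]
with implied constants depending only on $\eps$. This is so under full
information, under restricted label efficient feedback, and under every model
in between. For the largest $K$ the horizon is $|E|^{\Theta(\ln\ln|E|)}$,
whereas the algorithm of \cite{GLLO07} needs only polynomially many rounds.

Some questions remain open. The least memory that allows polynomial regret on
all graphs lies between $|V|^{1/3-o(1)}$ and $|V|^{1+o(1)}$, up to factors
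polylogarithmic in $n$, and we have not determined the exponent. For long
paths we do not know whether the lower bound keeps growing like
$|V|^{\Omega(\ln K)}$, or whether the memory in Theorem~\ref{th:upper}(a) can
be made polynomial in $K$ and $\ln(n|V|)$. Finally, under partial monitoring
our small-memory algorithms have regret of order $n^{2/3}$, and we do not
know whether $\sqrt n$ is attainable.

\end{document}
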